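# Second-order conditions for the sparse optimal control of a tumor growth model with logarithmic potential and vanishing relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sparse optimal control problem for a three-dimensional Cahn–Hilliard tumor growth model with a logarithmic-type potential $F$ and relaxation terms $\alpha\partial_t\mu$ and $\beta\partial_t\varphi$. For fixed $\alpha,\beta>0$, Sprekels and Tröltzsch proved that positivity of the Hessian on the critical cone implies quadratic growth. We extend this theorem to $\alpha\beta=0$ and show that the condition at $(\alpha^*,\beta^*)$ is equivalent to a growth inequality valid for all nearby parameters. If $\beta^*=0$, we require compatible initial data and $\alpha^*\sup(-F'')<1$. The reference state must be separated from the pure phases. We prove that this is automatic if $\alpha^*>0$, or if $\beta^*>0$ and the proliferation function is positive at the pure phases. In the other cases, including $\alpha^*=\beta^*=0$, it remains a hypothesis unless the time horizon is short. Under the second-order condition, nearby local minimizers converge with order $1$ when both parameters tend to zero, and with order $1/2$ when only one does. Both exponents are optimal in general.

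**Key words:** optimal control, tumor growth, singular potentials, second-order conditions, sparsity, singular perturbations

**MSC2020:** 35B25, 35K55, 49K20, 49K40

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$, let $T>0$ and $\chi>0$, and put $Q_t=\Omega\times(0,t)$, $Q=Q_T$, $\Sigma=\Gamma\times(0,T)$. For a pair $\omega=(\alpha,\beta)$ of *nonnegative* parameters, we study the following problem.

**(CP$_\omega$)** Minimize $J=J_1+\kappa g$, where
$$J_1=\frac{b_1}2\iint_Q|\varphi-\widehat\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\widehat\varphi_\Omega|^2+\frac{b_3}2\iint_Q|u|^2,\qquad g(u)=\iint_Q(|u_1|+|u_2|),\tag{1.1}$$
subject to the box constraint $u=(u_1,u_2)\in\mathcal U_{\rm ad}$ and the state system
$$\alpha\partial_t\mu+\partial_t\varphi-\Delta\mu=P(\varphi)\zeta-h_0(x,t)h(\varphi)u_1\quad\text{in }Q,\tag{1.2}$$
$$\beta\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.3}$$
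$$\partial_t\sigma-\Delta\sigma+\chi\Delta\varphi=-P(\varphi)\zeta+u_2\quad\text{in }Q,\tag{1.4}$$
$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\quad\text{on }\Sigma,\tag{1.5}$$
$$(\alpha\mu)(0)=\alpha\mu_0,\quad\varphi(0)=\varphi_0,\quad\sigma(0)=\sigma_0\quad\text{in }\Omega.\tag{1.6}$$
Here and below, $\zeta:=\sigma+\chi(1-\varphi)-\mu$.

The unknowns are the tumor fraction $\varphi$, the chemical potential $\mu$ and the nutrient $\sigma$. The function $P$ describes proliferation, $u_1$ is a cytotoxic drug, and $u_2$ is a nutrient supply. The model potential is
$$F(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)+k(1-r^2).$$
The terms containing $\alpha$ and $\beta$ are regularizations of the Cahn–Hilliard system $\omega=(0,0)$.

Sprekels and Tröltzsch [16, Thm. 3.6] proved a second-order sufficient condition for fixed $\alpha,\beta>0$ and $h\equiv1$, building on the analysis without sparsity in [9]. Their estimates depend on both parameters. For nonviscous Cahn–Hilliard systems, second-order conditions are known for regular potentials [10, 12], and for singular potentials in two dimensions [1]. Logarithmic potentials are excluded in [10] for lack of a separation property.

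The limits $\alpha\to0$ and $\beta\to0$ in the uncontrolled system with $\chi=0$ are studied in [7]. That paper gives error estimates of order $1/2$ for the states, and it needs an everywhere defined potential when $\alpha\to0$. Signori [13, 14] passes to these limits in control problems and their first-order conditions. A vanishing hyperbolic relaxation is considered in [8].

The purpose of this paper is a second-order theory that remains valid when $\alpha$, $\beta$ or both vanish. Whenever $\beta=0$ is admitted, we assume compatible initial data and $\alpha\sup(-F'')<1$. We prove the following.

1. Every bounded control has a state separated from $\pm1$ if $\alpha>0$, or if $\beta>0$ and $P(\pm1)>0$ (Theorem 2.7).
2. Let $u^*$ be stationary for $\omega^*=(\alpha^*,\beta^*)$, possibly $(0,0)$, and let its state be separated. Then the condition of [16] is equivalent to quadratic growth, and also to a growth inequality for all $\omega$ near $\omega^*$ (Theorem 3.1). Under this condition, (CP$_\omega$) has local minimizers near $u^*$, and all nearby stationary points lie within a distance of order
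$$\delta(\omega):=|\alpha-\alpha^*|+|\beta-\beta^*|+b_2\big|\sqrt{\alpha\beta}-\sqrt{\alpha^*\beta^*}\big|.\tag{1.7}$$
3. Under the strong form of the second-order condition, these minimizers are locally unique and have quadratic growth with constants independent of $\omega$ (Theorem 3.2).

For $\omega=\omega^*$, $\alpha^*\beta^*>0$ and $h\equiv1$, the sufficiency part of the second result is the theorem of [16]. The last term in (1.7) comes from a layer of width $\alpha\beta$ at the final time, and Example 3.3 shows that it is attained. We do not prove separation for $\omega=(0,0)$ and arbitrary $T$. To our knowledge, this is open even for the three-dimensional logarithmic Cahn–Hilliard equation itself.

The optimization arguments follow [4, 5, 6]. The main work lies in two linear estimates, one uniform in $\omega$ and one in a weak norm that detects the final layer, and in the separation theorem. Section 2 treats the state system and Section 3 the control problem. The Appendix contains the proofs of the linear estimates.

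We write $H=L^2(\Omega)$, $V=H^1(\Omega)$, $W=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$ and $\mathcal H=L^2(Q)^2$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $H$, and $\|\cdot\|_p$ to $L^p(\Omega)$. We put $A=I-\Delta$ with domain $W$, $\|v\|_W=\|Av\|$, and
$$Z=H^1(0,T;H)\cap L^2(0,T;W),\qquad X=H^1(0,T;H)\cap L^\infty(0,T;W).$$
Multiplication is continuous in $W$ and in $X$. Elements of $X$ are weakly continuous with values in $W$, and $X$ is compactly embedded in $C^0(\overline Q)$ [15, Sect. 8, Cor. 4]. We use the Gagliardo–Nirenberg inequalities
$$\|v\|_\infty\le C\|v\|^{1/4}\|v\|_W^{3/4},\qquad\|\nabla v\|_4^2\le C\|v\|_\infty\|v\|_W.\tag{1.8}$$
Generic constants $C$ may depend on the data, among which we do not count $\omega$. Further dependencies are stated where they occur.

## 2 General setting and the control-to-state operator

The following assumptions hold throughout.

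**(A1)** $F=F_1+F_2$. The function $F_2\in C^5(\mathbb R)$ has a Lipschitz derivative. The function $F_1:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and of class $C^5$ on $(-1,1)$, with $F_1(0)=0$ and $F_1'(r)\to\pm\infty$ as $r\to\pm1$.

**(A2)** $P,h\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$ are nonnegative, $h>0$ on $(-1,1)$, and $h_0\in L^\infty(Q)$.

**(A3)** $\mu_0,\sigma_0\in V\cap L^\infty(\Omega)$, $\varphi_0\in W$, and $\|\varphi_0\|_\infty<1$.

**(A4)** $\mathcal U_{\rm ad}=\{u\in\mathcal H:\underline u_i\le u_i\le\overline u_i\text{ a.e.},\ i=1,2\}$ with constants $\underline u_i<0<\overline u_i$.

**(A5)** $b_1,b_2\ge0$, $b_3,\kappa>0$, $\widehat\varphi_Q\in L^2(Q)$, and $\widehat\varphi_\Omega\in H$.

Let $L\ge0$ be the smallest nonnegative constant with $F''\ge-L$ on $(-1,1)$. The set $\mathcal P$ of *admissible parameters* consists of all $(\alpha,\beta)$ with $\alpha\ge0$, $\beta>0$ and, provided that
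$$\mu_0=-\Delta\varphi_0+F'(\varphi_0)-\chi\sigma_0,\tag{2.1}$$
also of all $(\alpha,0)$ with $\alpha\ge0$, $\alpha L<1$. It is relatively open in $[0,\infty)^2$.

Put $\mathcal X=L^2(0,T;W)\times X\times Z$. Let $\mathcal X_\omega$ be the Banach space of all $z=(\eta,\xi,\theta)\in\mathcal X$ for which
$$\|z\|_\omega:=\|z\|_{\mathcal X}+\alpha\|\partial_t\eta\|_{L^2(Q)}+\sqrt{\alpha\beta}\,\|\partial_t\xi\|_{L^\infty(0,T;H)}\tag{2.2}$$
is finite. Terms with a vanishing factor are always omitted.

**Definition 2.1.** A *regular solution* of (1.2)–(1.6) is a solution $y=(\mu,\varphi,\sigma)\in\mathcal X_\omega$ with $\max_{\overline Q}|\varphi|<1$. A control $u\in\mathcal H$ is *$\omega$-regular* if such a solution exists.

States are always understood to be regular solutions. The next result is [9, Thm. 2.3], applied to the control $(h_0u_1,u_2)$.

**Theorem 2.2.** *If $\alpha,\beta>0$, then every $u\in L^\infty(Q)^2$ has a regular solution, and $\mu,\sigma\in L^\infty(Q)$.*

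Differences and derivatives of states solve linear problems of the form
$$\alpha\partial_t\eta+\partial_t\xi-\Delta\eta=\pi(\theta-\eta)+c_1\xi+f_1,\tag{2.3}$$
$$\beta\partial_t\xi-\Delta\xi+a\xi=\eta+\chi\theta+f_2,\tag{2.4}$$
$$\partial_t\theta-\Delta\theta+\chi\Delta\xi=-\pi(\theta-\eta)+c_3\xi+f_3,\tag{2.5}$$
$$(\alpha\eta)(0)=\xi(0)=\theta(0)=0,\tag{2.6}$$
with Neumann conditions and with coefficients satisfying
$$\pi\ge0,\qquad a\ge-L,\qquad\|\pi\|_X+\|a\|_X+\|c_1\|_{L^2(Q)}+\|c_3\|_{L^2(Q)}\le M.\tag{2.7}$$
The next two lemmas are proved in the Appendix. Let $\mathcal F=L^2(Q)\times\{v\in Z:v(0)=0\}\times L^2(Q)$.

**Lemma 2.3.** *Let $\mathcal K\subset\mathcal P$ be compact, and assume (2.7). For $\omega\in\mathcal K$ and $f\in\mathcal F$, problem (2.3)–(2.6) has a unique solution $z\in\mathcal X_\omega$. It satisfies $\|z\|_\omega\le C\|f\|_{\mathcal F}$ with $C=C(\mathcal K,M)$.*

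The term $\alpha\partial_t\mu$ need not be of order $\alpha$ in $L^2(Q)$, so we also need a weaker way to measure right-hand sides. For $k\in Z$ and $v\in L^2(Q)$, put
$$[k]=\|k\|_{L^2(0,T;W)}+\|k(0)\|+b_2\|k(T)\|,\qquad N(v)=\inf_{k\in Z}\big([k]+\|v-\partial_tk\|_{L^1(0,T;H)}\big).$$
Then $N$ is a seminorm. We set
$$|f|_\omega=N(f_1)+\|f_2\|_{L^2(Q)}+N(f_3),$$
and we add the term $b_2\|f_2(T)\|$ if $\beta=0<\alpha$. In that case, (2.4) shows that $f_2$ is weakly continuous in $H$ for the solutions considered below.

**Lemma 2.4.** *Let $\omega\in\mathcal P$, and assume (2.7). Let $z\in\mathcal X$ with $\alpha\eta\in Z$ solve (2.3)–(2.6) for some $f\in L^2(Q)^3$. Then, with $C=C(\omega,M)$,*
$$\|\xi\|_{L^2(0,T;W)}+\|\theta\|_{L^2(Q)}+b_2\|\xi(T)\|\le C|f|_\omega,\qquad N(m\eta)\le C\|m\|_X|f|_\omega\quad\forall m\in X.\tag{2.8}$$

Let $y,\tilde y$ be regular solutions for the same control and for parameters $\omega,\tilde\omega$, where $\tilde\alpha>0$ if $\alpha>0$. Write $\overline G=\int_0^1G(\varphi+s(\tilde\varphi-\varphi))\,ds$. Then $\tilde y-y$ solves (2.3)–(2.6) for the parameter $\omega$, with
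$$\begin{gathered}\pi=P(\varphi),\quad a=\overline{F''},\quad c_3=\chi P(\varphi)-\overline{P'}\,\tilde\zeta,\quad c_1=-c_3-h_0\overline{h'}u_1,\\ f=-\big((\tilde\alpha-\alpha)\partial_t\tilde\mu,\ (\tilde\beta-\beta)\partial_t\tilde\varphi,\ 0\big).\end{gathered}\tag{2.9}$$
Taking $\tilde\omega=\omega\in\mathcal P$, we see from Lemma 2.4 and (2.4) that regular solutions are unique, also on every subinterval $(0,t)$. We denote the regular solution by $\mathcal S_\omega(u)$.

**Lemma 2.5.** *Let $\mathcal K\subset\mathcal P$ be compact, $R>0$ and $\rho<1$.*

*(a) Let $\omega\in\mathcal K$, $\alpha\beta>0$ and $\|u\|_{\mathcal H}\le R$. If a regular solution satisfies $|\varphi|\le\rho$, then, with $C=C(\mathcal K,R,\rho)$,*
$$\|y\|_\omega\le C,\qquad\|\varphi(s)-\varphi(s')\|_\infty\le C|s-s'|^{1/8}.\tag{2.10}$$

*(b) Let $\omega_j\to\omega$ in $\mathcal K$ and $u_j\rightharpoonup u$ in $\mathcal H$. Suppose that the states $y_j=\mathcal S_{\omega_j}(u_j)$ exist and satisfy $|\varphi_j|\le\rho$ and (2.10). Then $u$ is $\omega$-regular, and $y=\mathcal S_\omega(u)$ satisfies the same bounds. Moreover, $y_j\rightharpoonup y$ in $L^2(0,T;W)^3$ and $\varphi_j\to\varphi$ uniformly.*

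*Both statements hold on subintervals $(0,t)$, with the same constant.*

*Proof.* (a) Apply Lemma 4.1 with $\pi=P(\varphi)$ and $G=F'(\varphi)$. By (1.8), we have $\|G\|_W\le C(1+\|\varphi\|_W)$. Also $(\partial_tG,\partial_t\varphi)\ge-L\|\partial_t\varphi\|^2$ and $\|g_1\|+\|g_3\|\le C(1+\|\sigma\|+\|u_1\|+\|u_2\|)$. If (2.1) holds, the initial defect $d_0$ vanishes. Otherwise, $\beta$ is bounded away from zero on $\mathcal K$. This proves the first bound, and the second follows from (1.8).

(b) The sequence $(y_j)$ is bounded in $\mathcal X$, and $(\alpha_j\mu_j)$ is bounded in $Z$. Along a subsequence, $y_j$ converges weakly-star and $\varphi_j$ uniformly. The system is affine in $(\mu,\sigma,u)$, so the limit solves it. By uniqueness, the whole sequence converges. ∎

**Theorem 2.6.** *Let $\omega\in\mathcal P$. The set of $\omega$-regular controls is open in $\mathcal H$, and $\mathcal S_\omega$ is of class $C^2$ from this set into $\mathcal X_\omega$. Let $y=\mathcal S_\omega(u)$ and*
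$$\pi=P(\varphi),\quad a=F''(\varphi),\quad c_3=\chi P(\varphi)-P'(\varphi)\zeta,\quad c_1=-c_3-h_0h'(\varphi)u_1.\tag{2.11}$$
*Then $(\eta,\xi,\theta)=\mathcal S_\omega'(u)v$ solves (2.3)–(2.6) with $f=(-h_0h(\varphi)v_1,0,v_2)$, and $\mathcal S_\omega''(u)[v,v]$ solves it with*
$$f=\big(B-h_0h''(\varphi)u_1\xi^2-2h_0h'(\varphi)\xi v_1,\ -F'''(\varphi)\xi^2,\ -B\big),\tag{2.12}$$
*where $B=2P'(\varphi)\xi(\theta-\chi\xi-\eta)+P''(\varphi)\zeta\xi^2$.*

*Proof.* For $G\in C^2(-1,1)$, the chain rule shows that $\varphi\mapsto G(\varphi)$ is continuous from the open set $\{\varphi\in X:\max|\varphi|<1\}$ into $X$. Since multiplication in $X$ is continuous, Taylor's formula shows that this map is $C^2$ if $G\in C^4(-1,1)$. Hence
$$\mathcal G(y,u)=\big(P(\varphi)\zeta-h_0h(\varphi)u_1,\ -F'(\varphi),\ -P(\varphi)\zeta+u_2\big)$$
is $C^2$ near $(y,u)$ as a map from $\mathcal X\times\mathcal H$ into $L^2(Q)\times Z\times L^2(Q)$.

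Let $\mathcal T$ be the solution operator of Lemma 2.3 for the coefficients (2.11). For small $z\in\mathcal X_\omega$ satisfying (2.6), the triple $y+z$ is a regular solution for the control $\tilde u$ if and only if
$$z=\mathcal T\big(\mathcal G(y+z,\tilde u)-\mathcal G(y,u)-\mathcal G_y(y,u)z\big).$$
The argument of $\mathcal T$ belongs to $\mathcal F$, and its derivative with respect to $z$ vanishes at $(z,\tilde u)=(0,u)$. The implicit function theorem therefore applies. Differentiating the equation gives the formulas. ∎

We now show that in many cases regularity is no restriction.

**Theorem 2.7** (Separation). *Let $\omega^*\in\mathcal P$ and $R>0$. Every control with $\|u\|_{L^\infty(Q)^2}\le R$ is $\omega^*$-regular in each of the following cases:*

*(a) $\alpha^*>0$;*

*(b) $\alpha^*=0<\beta^*$, $P(-1)>0$ and $P(1)>0$;*

*(c) $T\le T_0$, where $T_0>0$ depends only on $\omega^*$, $R$ and the remaining data.*

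*Proof.* Consider the solutions from Theorem 2.2 for $\omega$ near $\omega^*$ with $\alpha\beta>0$. By Lemma 2.5, it suffices to show $|\varphi|\le\rho<1$ with $\rho$ independent of $\omega$.

In case (c), fix $\rho\in(\|\varphi_0\|_\infty,1)$ and let $T\le1$. By (2.10), $\|\varphi(t)-\varphi_0\|_\infty\le Ct^{1/8}$ until $|\varphi|$ first reaches $\rho$. This cannot happen before a fixed positive time.

In cases (a) and (b), let $M_\mu(t)$, $M_\sigma(t)$ and $\Lambda(t)$ be the norms of $\mu$, $\sigma$ and $F_1'(\varphi)$ in $L^\infty(Q_t)$. They are finite. Put $Y=1+M_\mu+M_\sigma$. All constants below are independent of $\omega$ and $t$.

*Step 1: the phase equation.* Let
$$K=M_\mu(t)+\chi M_\sigma(t)+\max_{[-1,1]}|F_2'|+\|F_1'(\varphi_0)\|_\infty+1,$$
and choose $r_\pm\in(-1,1)$ with $F_1'(r_\pm)=\pm K$. Testing (1.3) by $(\varphi-r_+)^+$ and $(r_--\varphi)^+$ gives $r_-\le\varphi\le r_+$ in $Q_t$. Hence
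$$\Lambda\le M_\mu+\chi M_\sigma+C.\tag{2.13}$$
Consequently, $|\beta\partial_t\varphi+A\varphi|\le CY(t)$ in $Q_t$. Since $\int_0^\infty\|A^{9/10}e^{-sA}\|_{\mathcal L(H)}\,ds<\infty$, Duhamel's formula in the rescaled time $s/\beta$ yields $\|A^{9/10}\varphi(s)\|\le CY(t)$ for $s\le t$. Interpolating with $\|\varphi(s)\|\le|\Omega|^{1/2}$, we obtain
$$\|A^{4/5}\varphi(s)\|\le CY(t)^{8/9}\qquad(s\le t).$$

*Step 2: the nutrient.* The Neumann heat semigroup is contractive in $L^\infty(\Omega)$. By (1.8) and the spectral theorem, it also satisfies $\|e^{s\Delta}\Delta v\|_\infty\le Cs^{-19/20}\|A^{4/5}v\|$ on bounded time intervals. Duhamel's formula for (1.4) gives
$$M_\sigma(t)\le C\Big(Y(t)^{8/9}+\int_0^tY\Big).\tag{2.14}$$

*Step 3: the chemical potential.* In case (a), the function $e=\alpha\mu+\varphi$ satisfies
$$\partial_te-\alpha^{-1}\Delta e=-\alpha^{-1}\Delta\varphi+P(\varphi)\zeta-h_0h(\varphi)u_1,$$
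with $\alpha$ bounded away from zero. As in Step 2, the bound (2.14) follows for $M_\mu$.

In case (b), we may assume $\alpha\le\beta/2$. We diagonalize the diffusion, as is classical for phase field systems (cf. [3]). Put $c=1/(\beta-\alpha)$ and $\nu=\mu-c\varphi$. Since $1+\alpha c=\beta c$, equations (1.2) and (1.3) give
$$\alpha\partial_t\nu-\Delta\nu+(c+P(\varphi))\nu=cF_1'(\varphi)+f,\qquad|f|\le C(1+M_\sigma(t))\ \text{ in }Q_t.$$
Here $c$ stays in a compact subset of $(0,\infty)$, and $P$ is bounded away from zero near $\pm1$. So there is a fixed $\vartheta\in(0,1)$ with
$$\frac{c\,|F_1'(r)|}{c+P(r)}\le\vartheta|F_1'(r)|+C\qquad(|r|<1).$$
The weak maximum principle gives $|\nu|\le\vartheta\Lambda(t)+C(1+M_\sigma(t))$ in $Q_t$. With (2.13), we find $(1-\vartheta)M_\mu\le C(1+M_\sigma)$. Thus (2.14) again holds for $M_\mu$.

In both cases, $Y(t)\le C(Y(t)^{8/9}+\int_0^tY)$. The inequalities of Young and Gronwall bound $Y(T)$, and (2.13) bounds $\Lambda(T)$. By (A1), this is the required separation. ∎

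**Remark 2.8.** Some condition on $P$ is needed in (b). If $\alpha=0$, $P\equiv0$ and $h\equiv h_0\equiv1$, then $\frac d{dt}\int_\Omega\varphi=-\int_\Omega u_1$, so large constant controls are not regular. Concerning the restriction on $\alpha$ for $\beta=0$, see the nonuniqueness example with $\alpha L=1$ in [7, Ex. 2.4].

Finally, we vary the parameters. Given $\omega^*$ and $u^*$, put
$$\mathcal P_\varepsilon=\{\omega\in[0,\infty)^2:|\omega-\omega^*|\le\varepsilon\},\qquad\mathcal U_\varepsilon=\{u\in\mathcal U_{\rm ad}:\|u-u^*\|_{\mathcal H}\le\varepsilon\}.$$

**Theorem 2.9.** *Let $\omega^*\in\mathcal P$, and let $u^*\in\mathcal U_{\rm ad}$ be $\omega^*$-regular. There are $\varepsilon_0>0$, $\rho<1$ and $C$ such that $\mathcal P_{\varepsilon_0}\subset\mathcal P$ and the following holds for all $\omega\in\mathcal P_{\varepsilon_0}$ and $u\in\mathcal U_{\varepsilon_0}$.*

*(a) The control $u$ is $\omega$-regular, and $y_\omega=\mathcal S_\omega(u)$ satisfies $|\varphi_\omega|\le\rho$ and (2.10).*

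*(b) Let $\|v\|_{\mathcal H}\le1$ and $z_\omega=(\eta_\omega,\xi_\omega,\theta_\omega)=\mathcal S_\omega'(u)v$. Then both $w=\varphi_\omega-\varphi_{\omega^*}$ and $w=\xi_\omega-\xi_{\omega^*}$ satisfy*
$$\|w\|_{L^2(0,T;W)}+b_2\|w(T)\|\le C\delta(\omega).\tag{2.15}$$

*Proof.* (a) Let $\varphi^*$ be the phase component of $\mathcal S_{\omega^*}(u^*)$, and fix $\rho\in(\max|\varphi^*|,1)$. We claim that $|\varphi_\omega|<\rho$ if $\alpha\beta>0$, $u\in\mathcal U_{\rm ad}$ and $(\omega,u)$ is close to $(\omega^*,u^*)$.

Otherwise, there are such pairs $(\omega_j,u_j)\to(\omega^*,u^*)$ and first times $t_j\to\bar t$ with $\|\varphi_j(t_j)\|_\infty=\rho$. The bounds (2.10) hold on $(0,t_j)$, so $\bar t>0$. For $t<\bar t$, Lemma 2.5(b) gives $\varphi_j\to\varphi^*$ uniformly on $Q_t$. Hence $\rho\le\max|\varphi^*|+C(\bar t-t)^{1/8}$, which is false for $t$ near $\bar t$. This proves the claim. Parameters with $\alpha\beta=0$ are then covered by Lemma 2.5(b), applied to $\omega+(1/j,1/j)$.

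(b) If $\alpha^*>0$, we take $\varepsilon_0\le\alpha^*/2$. By (a), the coefficients in (2.9) and (2.11) satisfy (2.7) with a common $M$. Lemma 2.3 gives $\|z_\omega\|_\omega\le C$.

*Step 1: the residual.* Let $z=(\eta,\xi,\theta)$ stand for $y_\omega$ or $z_\omega$, and put
$$\mathcal R(z)=-\big((\alpha-\alpha^*)\partial_t\eta,\ (\beta-\beta^*)\partial_t\xi,\ 0\big).$$
We claim that
$$|\mathcal R(z)|_{\omega^*}\le C\delta(\omega).\tag{2.16}$$
Choose $k=-(\alpha-\alpha^*)\eta$ in the definition of $N$. All contributions except the terminal ones are at most $C|\omega-\omega^*|$. If $\alpha^*>0$, then $\|\eta(T)\|\le C$ by (2.2). If $\alpha^*=0$, then (1.3), respectively (2.4), gives
$$\|(\alpha\eta)(T)\|\le\alpha\beta\|\partial_t\xi\|_{L^\infty(0,T;H)}+C\alpha\le C(\sqrt{\alpha\beta}+\alpha).$$
If $\beta^*=0<\alpha^*$, the same equation shows that $\beta\partial_t\xi$ is weakly continuous in $H$. By (2.2), its value at $T$ has norm at most $C\sqrt{\beta/\alpha}\le C\sqrt{\alpha\beta}$. All terminal contributions carry the factor $b_2$, so (2.16) follows.

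*Step 2: the states.* By (2.9), (2.16) and Lemma 2.4 for the parameter $\omega^*$, estimate (2.15) holds for $\varphi_\omega-\varphi_{\omega^*}$. The same lemma gives
$$N\big(m(\zeta_\omega-\zeta_{\omega^*})\big)\le C\|m\|_X\,\delta(\omega)\qquad\forall m\in X.\tag{2.17}$$

*Step 3: the linearized states.* Write $\langle G\rangle=G(\varphi_\omega)-G(\varphi_{\omega^*})$. The difference $z_\omega-z_{\omega^*}$ solves (2.3)–(2.6) for $\omega^*$, with the coefficients (2.11) of $y_{\omega^*}$ and with
$$f=\mathcal R(z_\omega)+\big(D-h_0\langle h'\rangle u_1\xi_\omega-h_0\langle h\rangle v_1,\ -\langle F''\rangle\xi_\omega,\ -D\big),$$
$$D=\langle P\rangle(\theta_\omega-\chi\xi_\omega-\eta_\omega)+\langle P'\rangle\zeta_\omega\xi_\omega+P'(\varphi_{\omega^*})\xi_\omega(\zeta_\omega-\zeta_{\omega^*}).$$
The last term of $D$ is controlled by (2.17) with $m=P'(\varphi_{\omega^*})\xi_\omega$. Every other new term in $f_1$ and $f_3$ is the product of a function bounded in $L^2(Q)$ and a bracket, which is of order $\delta(\omega)$ in $L^2(0,T;L^\infty(\Omega))$. Such a product is of order $\delta(\omega)$ in $L^1(0,T;H)$. Step 2 also gives
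$$\|\langle F''\rangle\xi_\omega\|_{L^2(Q)}+b_2\|(\langle F''\rangle\xi_\omega)(T)\|\le C\delta(\omega).$$
Hence $|f|_{\omega^*}\le C\delta(\omega)$, and Lemma 2.4 completes the proof. ∎

## 3 The optimal control problem

Let $\omega\in\mathcal P$. On the set of $\omega$-regular controls, define $\widehat J_{1,\omega}(u)=J_1(\mathcal S_\omega(u),u)$ and $\widehat J_\omega=\widehat J_{1,\omega}+\kappa g$. By Theorem 2.6, $\widehat J_{1,\omega}$ is of class $C^2$ with respect to the norm of $\mathcal H$. If $\xi$ and $\psi$ are the second components of $\mathcal S_\omega'(u)v$ and $\mathcal S_\omega''(u)[v,v]$, then
$$\widehat J_{1,\omega}'(u)v=b_1\iint_Q(\varphi-\widehat\varphi_Q)\xi+b_2\big(\varphi(T)-\widehat\varphi_\Omega,\xi(T)\big)+b_3(u,v)_{\mathcal H},\tag{3.1}$$
$$\widehat J_{1,\omega}''(u)[v,v]=b_3\|v\|_{\mathcal H}^2+\mathcal Q_{\omega,u}(v),\tag{3.2}$$
where
$$\mathcal Q_{\omega,u}(v)=b_1\iint_Q\big(\xi^2+(\varphi-\widehat\varphi_Q)\psi\big)+b_2\int_\Omega\big(\xi(T)^2+(\varphi(T)-\widehat\varphi_\Omega)\psi(T)\big).$$
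In the setting of Theorem 2.9, (2.15) and (3.1) imply
$$\|\widehat J_{1,\omega}'(u)-\widehat J_{1,\omega^*}'(u)\|_{\mathcal H^*}\le C\delta(\omega)\qquad(\omega\in\mathcal P_{\varepsilon_0},\ u\in\mathcal U_{\varepsilon_0}).\tag{3.3}$$

### 3.1 First-order conditions and sparsity

We call $u\in\mathcal U_{\rm ad}$ *$\omega$-stationary* if it is $\omega$-regular and
$$\widehat J_{1,\omega}'(u)(\tilde u-u)+\kappa\big(g(\tilde u)-g(u)\big)\ge0\qquad\forall\tilde u\in\mathcal U_{\rm ad}.\tag{3.4}$$
Since $g$ is convex, every local minimizer, in the sense of $L^\infty$ or $L^2$, is stationary.

We define the adjoint state by transposition. With the coefficients (2.11), Lemma 2.3 provides a unique $(p,q,r)\in\mathcal F^*$, where $p,r\in L^2(Q)$, such that
$$\iint_Q(pf_1+rf_3)+q(f_2)=b_1\iint_Q(\varphi-\widehat\varphi_Q)\xi+b_2\big(\varphi(T)-\widehat\varphi_\Omega,\xi(T)\big)$$
for every $f\in\mathcal F$ and the corresponding solution of (2.3)–(2.6). In the setting of [16], integration by parts shows that this is the adjoint state used there.

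The gradient of $\widehat J_{1,\omega}$ at $u$ is $d=b_3u+\phi$, where $\phi=(-h_0h(\varphi)p,\ r)$. Condition (3.4) says that $u_i(x,t)$ minimizes $\frac{b_3}2s^2+\phi_i(x,t)s+\kappa|s|$ over $[\underline u_i,\overline u_i]$ almost everywhere. It is therefore equivalent to
$$u_i=\operatorname{Proj}_{[\underline u_i,\overline u_i]}\big(-b_3^{-1}\operatorname{sign}(\phi_i)(|\phi_i|-\kappa)^+\big),\qquad i=1,2.\tag{3.5}$$
In particular, $u_i$ vanishes exactly where $|\phi_i|\le\kappa$.

### 3.2 Second-order optimality conditions

Let $u$ be $\omega$-stationary. Let $C(u)$ be the closed convex cone of all $v\in\mathcal H$ with $v_i\ge0$ where $u_i=\underline u_i$, and $v_i\le0$ where $u_i=\overline u_i$. With the directional derivative $g'(u,v)$, put
$$\ell(v)=(d,v)_{\mathcal H}+\kappa g'(u,v),\qquad C_u=\{v\in C(u):\ell(v)=0\}.$$
The functional $\ell$ is convex and continuous, and $C_u$ is the critical cone of [5, 16].

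We use a truncation of the type employed in [4]. For $v\in C(u)$, obtain $v^j$ by replacing $v_i$ with zero wherever
$$|v_i|>j\qquad\text{or}\qquad0<\operatorname{dist}\big(u_i,\{\underline u_i,0,\overline u_i\}\big)<1/j.$$
Then $v^j\to v$ in $\mathcal H$, and for fixed $j$ and small $t>0$,
$$u+tv^j\in\mathcal U_{\rm ad},\qquad g(u+tv^j)=g(u)+tg'(u,v^j).\tag{3.6}$$
Thus (3.4) implies $\ell\ge0$ on $C(u)$. This cone is stable under multiplication of either component by a characteristic function, so the two integrands of $\ell(v)$ are nonnegative a.e. At each point they have the form $(d_i\pm\kappa)v_i$. Hence
$$\ell(v)\ge\sum_{i=1}^2\iint_Q\big||d_i|-\kappa\big|\,|v_i|\qquad\forall v\in C(u).\tag{3.7}$$

We can now state the main result. The regularity of $u^*$, which is part of stationarity, is automatic in the cases of Theorem 2.7.

**Theorem 3.1** (Second-order condition). *Assume (A1)–(A5). Let $\omega^*\in\mathcal P$, and let $u^*$ be $\omega^*$-regular and $\omega^*$-stationary. The following statements are equivalent.*

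*(i) $\widehat J_{1,\omega^*}''(u^*)[v,v]>0$ for all $v\in C_{u^*}\setminus\{0\}$.*

*(ii) There are $\varepsilon,\tau>0$ such that $\widehat J_{\omega^*}(u)\ge\widehat J_{\omega^*}(u^*)+\tau\|u-u^*\|_{\mathcal H}^2$ for all $u\in\mathcal U_\varepsilon$.*

*(iii) There are $\varepsilon,\tau,K>0$ such that, for all $\omega\in\mathcal P_\varepsilon$, every $u\in\mathcal U_\varepsilon$ is $\omega$-regular and*
$$\widehat J_\omega(u)\ge\widehat J_\omega(u^*)+\tau\|u-u^*\|_{\mathcal H}^2-K\delta(\omega)\|u-u^*\|_{\mathcal H}.\tag{3.8}$$

*If they hold, then $\varepsilon$ and $K$ can be chosen so that, for $\omega\in\mathcal P_\varepsilon$, every $\omega$-stationary control $u_\omega\in\mathcal U_\varepsilon$ satisfies*
$$\|u_\omega-u^*\|_{\mathcal H}\le K\delta(\omega).\tag{3.9}$$
*Moreover, for $\omega$ sufficiently close to $\omega^*$, the set $\mathcal U_\varepsilon$ contains a local minimizer of (CP$_\omega$) in the sense of $\mathcal H$.*

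*Proof.* We always take $\varepsilon\le\varepsilon_0$, and we abbreviate $\mathcal B(v)=\widehat J_{1,\omega^*}''(u^*)[v,v]$ and $\mathcal Q=\mathcal Q_{\omega^*,u^*}$.

*(i) implies (ii).* We first show that there is $c>0$ with
$$c^{-1}\ell(v)+\mathcal B(v)\ge c\qquad\text{for all }v\in C(u^*)\text{ with }\|v\|_{\mathcal H}=1.\tag{3.10}$$
Otherwise, there are unit vectors $v_j\in C(u^*)$ with $j\ell(v_j)+\mathcal B(v_j)<1/j$. Along a subsequence, $v_j\rightharpoonup v\in C(u^*)$. Since $\mathcal B(v_j)$ is bounded, $\ell(v_j)\to0$, and weak lower semicontinuity gives $v\in C_{u^*}$. By Lemma 4.2,
$$b_3+\mathcal Q(v)=\lim_j\mathcal B(v_j)\le0.$$
Therefore $v\ne0$ and $\mathcal B(v)\le b_3+\mathcal Q(v)\le0$, which contradicts (i).

Now let $u=u^*+tv\in\mathcal U_{\rm ad}$ with $\|v\|_{\mathcal H}=1$ and $0<t\le\min\{c,\varepsilon_0\}$. Taylor's formula, the convexity of $g$ and (3.10) give, uniformly in $v$,
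$$\widehat J_{\omega^*}(u)-\widehat J_{\omega^*}(u^*)\ge t\ell(v)+\tfrac{t^2}2\mathcal B(v)-o(t^2)\ge\tfrac c2t^2-o(t^2).$$

*(ii) implies (i).* Let $v\in C_{u^*}$. Both $v^j$ and $v-v^j$ lie in $C(u^*)$, and $\ell(v^j)+\ell(v-v^j)=\ell(v)=0$. Hence $\ell(v^j)=0$. Insert $u^*+tv^j$ in (ii), use (3.6), and let $t\to0$. This gives $\mathcal B(v^j)\ge2\tau\|v^j\|_{\mathcal H}^2$, and we let $j\to\infty$.

*(ii) is equivalent to (iii).* Integrating (3.3) along the segment from $u^*$ to $u$ turns (ii) into (3.8). For the converse, take $\omega=\omega^*$.

*Proof of (3.9).* Let $u_\omega=u^*+tv\in\mathcal U_\varepsilon$ be $\omega$-stationary, with $\|v\|_{\mathcal H}=1$ and $0<t\le\varepsilon\le c$. Take $\tilde u=u^*$ in (3.4). By (3.3) and (3.10),
$$\begin{aligned}0&\ge t\,\widehat J_{1,\omega}'(u_\omega)v+\kappa\big(g(u_\omega)-g(u^*)\big)\\&\ge t\ell(v)+t^2\mathcal B(v)-o(t^2)-C\delta(\omega)t\ \ge\ ct^2-o(t^2)-C\delta(\omega)t.\end{aligned}$$
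The remainder $o(t^2)$ comes from $\widehat J_{1,\omega^*}$ alone, so it does not depend on $\omega$. For small $\varepsilon$, we obtain (3.9).

*Existence.* By Theorem 2.9(a) and Lemma 2.5(b), $\widehat J_\omega$ is weakly sequentially lower semicontinuous on the weakly compact set $\mathcal U_\varepsilon$. It therefore has a minimizer there. By (3.8), its distance from $u^*$ is at most $K\delta(\omega)/\tau$. This is less than $\varepsilon$ for $\omega$ near $\omega^*$, so it is a local minimizer of (CP$_\omega$). ∎

To obtain exact quadratic growth at the perturbed minimizers, we enlarge the critical cone, as is customary in perturbation theory [2, Ch. 5]. With the gradient $d$ at $(\omega^*,u^*)$, let
$$E_{u^*}=\{v\in\mathcal H:\ v_i=0\text{ a.e. where }|d_i|\ne\kappa,\ i=1,2\}.$$
By (3.7), $C_{u^*}\subset E_{u^*}$.

**Theorem 3.2** (Uniform quadratic growth). *In the setting of Theorem 3.1, suppose that $\widehat J_{1,\omega^*}''(u^*)[v,v]>0$ for all $v\in E_{u^*}\setminus\{0\}$. Then there are $\varepsilon,\tau>0$ such that, for every $\omega\in[0,\infty)^2$ sufficiently close to $\omega^*$, the set $\mathcal U_\varepsilon$ contains exactly one $\omega$-stationary control $u_\omega$, and*
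$$\widehat J_\omega(u)\ge\widehat J_\omega(u_\omega)+\tau\|u-u_\omega\|_{\mathcal H}^2\qquad\forall u\in\mathcal U_\varepsilon.\tag{3.11}$$

*Proof.* We show that, for some $\varepsilon,\tau>0$, inequality (3.11) holds for all $\omega\in\mathcal P_\varepsilon$ and all $\omega$-stationary controls in $\mathcal U_\varepsilon$. Uniqueness then follows by adding two such inequalities, and existence follows from Theorem 3.1.

Suppose that this is false. Then there are $\omega_j\to\omega^*$, $\omega_j$-stationary controls $u_j\to u^*$, numbers $t_j\searrow0$ and unit vectors $v_j\rightharpoonup v$ such that $u_j+t_jv_j\in\mathcal U_{\rm ad}$ and
$$\widehat J_{\omega_j}(u_j+t_jv_j)<\widehat J_{\omega_j}(u_j)+t_j^2/j.$$
Let $\ell_j$ and $d^j$ belong to $(\omega_j,u_j)$. Taylor's formula yields intermediate points $\tilde u_j\to u^*$ with
$$t_j^{-1}\ell_j(v_j)+\tfrac12\big(b_3+\mathcal Q_{\omega_j,\tilde u_j}(v_j)\big)<1/j.$$
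Since $\ell_j(v_j)\ge0$, Lemma 4.2 gives $b_3+\mathcal Q(v)\le0$ and $\ell_j(v_j)\to0$. By (3.3), $d^j\to d$ in $\mathcal H$. So (3.7) and weak lower semicontinuity imply $\sum_i\iint_Q||d_i|-\kappa||v_i|=0$, that is, $v\in E_{u^*}$. As before, $v\ne0$ and $\mathcal B(v)\le0$, a contradiction. ∎

### 3.3 Sharpness of the rates

For $\omega^*=(0,0)$, estimate (3.9) gives $\|u_\omega-u^*\|_{\mathcal H}\le C(\alpha+\beta)$. If exactly one of $\alpha^*,\beta^*$ vanishes, it gives order $1/2$ in $|\omega-\omega^*|$ when $b_2>0$, and order $1$ when $b_2=0$. The first two exponents cannot be improved in general.

**Example 3.3.** Take $|\Omega|=T=1$, $P\equiv0$, $h\equiv h_0\equiv1$ and zero initial data. Let
$$b_1=0,\quad b_2=b_3=1,\quad\kappa=\tfrac14,\quad\widehat\varphi_\Omega=-2\kappa,\quad\overline u_i=-\underline u_i=1.$$
Let $F=F_1$ vanish on $[-\frac12,\frac12]$, with $F'$ logarithmically singular at $\pm1$. Then $\mathcal P=[0,\infty)^2$. Fix $\omega^*$ with $\alpha^*\beta^*=0$, and choose $\chi$ so that $\alpha\chi\le\frac12$ near $\omega^*$.

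Put $k_\omega(t)=1-e^{-(1-t)/(\alpha\beta)}$ if $\alpha\beta>0$, and $k_\omega\equiv1$ otherwise. Let $s\in(\kappa,2\kappa]$ be the unique solution of
$$s+\int_0^1k_\omega(sk_\omega-\kappa)^+\,dt=2\kappa,$$
and set $u_\omega=((sk_\omega-\kappa)^+,0)$. Its state is independent of $x$ and is given by
$$\sigma=0,\qquad\mu=\beta\varphi',\qquad\alpha\beta\varphi'+\varphi=-\int_0^tu_{\omega,1},\qquad\varphi(0)=0.$$
Thus $|\varphi|\le\kappa$ and $\varphi(1)-\widehat\varphi_\Omega=s$. Integrating the linearized system over $\Omega$ gives
$$\int_\Omega\xi(1)=\iint_Qk_\omega(-v_1+\alpha\chi v_2).$$
Hence $\phi=(-sk_\omega,\alpha\chi sk_\omega)$, and $u_\omega$ is $\omega$-stationary by (3.5).

For $\omega=\omega^*$, we get $u^*=(\kappa/2,0)$. The Hessian there is $\|v\|_{\mathcal H}^2+\|\xi(1)\|^2$, so Theorems 3.1 and 3.2 apply. Since $k_\omega\to1$ in $L^2(0,1)$, we have $u_\omega\to u^*$ as $\omega\to\omega^*$. However, $u_{\omega,1}$ vanishes where $k_\omega\le\frac12$, that is, for $1-t\le\alpha\beta\ln2$. Therefore, for $\omega$ near $\omega^*$,
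$$\|u_\omega-u^*\|_{\mathcal H}\ge\tfrac\kappa2\sqrt{\alpha\beta\ln2}.$$
This is of order $1$ along $\alpha=\beta\to0$, and of order $1/2$ if one parameter is fixed and positive while the other tends to zero.

## 4 Appendix

We begin with the estimate behind Lemmas 2.3 and 2.5. Let $\Pi_n$ be the orthogonal projection onto the span of the first $n$ eigenfunctions of $A$.

**Lemma 4.1.** *Let $\mathcal K\subset\mathcal P$ be compact, $\omega\in\mathcal K$ and $\alpha\beta>0$. Let $z=(\eta,\xi,\theta)\in Z\times X\times Z$ and $G\in Z$ satisfy*
$$\begin{gathered}\alpha\partial_t\eta+\partial_t\xi-\Delta\eta+\pi\eta=g_1,\qquad\beta\partial_t\xi-\Delta\xi+G=\eta+\chi\theta,\\\partial_t\theta-\Delta\theta+\chi\Delta\xi-\pi\eta=g_3,\end{gathered}\tag{4.1}$$
*where the $\pi(t)$ are nonnegative operators on $H$ of norm at most $M$. Let $\gamma,\gamma_0\in L^2(0,T)$ be nonnegative, put $\Theta=\gamma(\|\xi\|_W+\|\theta\|)+\gamma_0$, and suppose that a.e. in $(0,T)$*
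$$\|g_1\|+\|g_3\|+\|G\|_W\le\Theta,\qquad(\partial_tG,\partial_t\xi)\ge-L\|\partial_t\xi\|^2-\Theta\|\partial_t\xi\|.\tag{4.2}$$
*Then $\|z\|_\omega\le CD_0$, where*
$$D_0=\|\gamma_0\|_{L^2(0,T)}+\|\eta(0)\|_V+\|\xi(0)\|_W+\|\theta(0)\|_V+\sqrt{\alpha/\beta}\,\|d_0\|$$
*and $d_0=(\eta+\chi\theta+\Delta\xi-G)(0)$. The constant depends only on $\mathcal K$, $M$, $\chi$, $L$ and upper bounds for $T$ and $\|\gamma\|_{L^2(0,T)}$.*

*Proof.* Put $g_0=g_1+\eta-\pi\eta$ and $g_2=\xi-G+\chi\theta$, as well as
$$I(t)=D_0^2+\int_0^t(1+\gamma^2)\big(\|\xi\|_W^2+\|\theta\|^2\big),\qquad Y(t)=\int_0^t\|\partial_t\xi\|^2.$$

*First estimate.* Test the first equation by $\beta\eta$ and substitute $\beta\partial_t\xi$ from the second. Dropping nonnegative terms, we find
$$\frac{\alpha\beta}2\frac d{dt}\|\eta\|^2+\|\eta\|^2\le(-\Delta\xi+G-\chi\theta+\beta g_1,\eta).\tag{4.3}$$
Hence $\int_0^t\|\eta\|^2\le CI(t)$. The third equation then gives $\int_0^t\|\partial_t\theta+A\theta\|^2\le CI(t)$. Expanding the square, we conclude that
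$$\|\theta(t)\|_V^2+\int_0^t\big(\|\partial_t\theta\|^2+\|\theta\|_W^2+\|g_0\|^2+\|g_2\|_W^2\big)\le CI(t).\tag{4.4}$$

*Second estimate.* The first two equations read $\alpha\partial_t\eta+\partial_t\xi+A\eta=g_0$ and $\beta\partial_t\xi+A\xi-\eta=g_2$. Test them by $A\eta$ and $A\partial_t\xi$, respectively. The mixed terms cancel, and
$$\frac12\frac d{dt}\big(\alpha\|\eta\|_V^2+\|\xi\|_W^2\big)+\|\eta\|_W^2+\beta\|\partial_t\xi\|^2\le(g_0,A\eta)+(Ag_2,\partial_t\xi).\tag{4.5}$$

*Third estimate.* Differentiate the second equation in time, insert the resulting expression for $\partial_t\eta$ in the first, and test by $\partial_t\xi$. This gives
$$\frac{\alpha\beta}2\frac d{dt}\|\partial_t\xi\|^2+\|\partial_t\xi\|^2+\alpha(\partial_tG,\partial_t\xi)\le(g_0-A\eta+\alpha\chi\partial_t\theta,\partial_t\xi).\tag{4.6}$$

We use (4.5) and (4.6) only after integration in time. To justify them, apply $\Pi_n$ to the equations first. Then $\Pi_n\xi\in H^2(0,T;W)$ and $\beta\partial_t\Pi_n\xi(0)=\Pi_nd_0$, so the computations are legitimate. After integration, all time integrals are products of functions that converge in $L^2(Q)$ as $n\to\infty$.

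By (4.2) and (4.4), we obtain for a.e. $t$
$$\|\xi(t)\|_W^2+\int_0^t\|\eta\|_W^2+\beta Y\le C\big(I+I^{1/2}Y^{1/2}\big),$$
$$\frac{\alpha\beta}2\|\partial_t\xi(t)\|^2+(1-\alpha L)Y\le C\big(I+I^{1/2}Y^{1/2}+I^{1/4}Y^{3/4}\big),$$
where the first inequality was used in the second. On $\mathcal K$, the function $\max\{\beta,1-\alpha L\}$ has a positive lower bound. One of the two inequalities and Young's inequality therefore give $Y\le CI$.

Thus $\|\xi(t)\|_W^2+\|\theta(t)\|^2\le CI(t)$, and Gronwall's lemma yields $I(T)\le CD_0^2$. This bounds every term in $\|z\|_\omega$ except $\alpha\partial_t\eta$, which is bounded by comparison in the first equation. ∎

*Proof of Lemma 2.4.* Here $\omega$ is fixed, and constants may depend on it.

*Step 1: an energy estimate.* Let $(\eta,\xi,\theta)\in L^2(0,T;W)\times Z\times Z$ with $\alpha\eta\in Z$ solve (2.3)–(2.5), with arbitrary initial values. Put
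$$e=\alpha\eta+\xi,\qquad E^2=\|e\|^2+\beta\|\nabla\xi\|^2+\|\theta\|^2,\qquad\gamma=1+\|c_1\|+\|c_3\|.$$
We first observe that
$$\|\eta\|\le C\big(E+\gamma\|\xi\|_W+\|f_1\|+\|f_2\|\big),\tag{4.7}$$
$$\beta\|\xi(t)\|^2+\int_0^t\|\xi\|^2\le C\Big(\beta\|\xi(0)\|^2+\int_0^t(E^2+\|f_2\|^2)\Big)\qquad\text{if }\alpha>0.\tag{4.8}$$
For $\alpha=0$, (4.7) follows from the computation leading to (4.3). For $\alpha>0$, it follows from $\eta=(e-\xi)/\alpha$. In the latter case, testing (2.4) by $\xi$ gives
$$\frac\beta2\frac d{dt}\|\xi\|^2+\Big(\frac1\alpha-L\Big)\|\xi\|^2\le\Big(\frac{\|e\|}\alpha+\chi\|\theta\|+\|f_2\|\Big)\|\xi\|.\tag{4.9}$$
This implies (4.8), by Gronwall's lemma if $\beta>0$ and by $\alpha L<1$ if $\beta=0$.

Now test (2.3) by $e$, (2.4) by $-\Delta\xi$ and (2.5) by $\theta$, and add. The terms $(\nabla\eta,\nabla\xi)$ cancel. Using $\|c_i\xi\|\le C\gamma\|\xi\|_W$, (4.7) and Young's inequality, we obtain
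$$\frac d{dt}E^2+\frac14\|\xi\|_W^2\le C\big(\gamma^2E^2+\|\xi\|^2+\|f_2\|^2+(\|f_1\|+\|f_3\|)E\big).$$
The term $\|\xi\|^2$ is at most $E^2$ if $\alpha=0$, and its integral is controlled by (4.8) otherwise. Gronwall's lemma and (4.7) give
$$\begin{aligned}&\sup_t\big(E+\beta\|\xi\|\big)+\|\xi\|_{L^2(0,T;W)}+\|\eta\|_{L^1(0,T;H)}\\&\quad\le C\big(E(0)+\beta\|\xi(0)\|+\|f_1\|_{L^1(0,T;H)}+\|f_2\|_{L^2(Q)}+\|f_3\|_{L^1(0,T;H)}\big).\end{aligned}\tag{4.10}$$

We return to the solution in the lemma. Write $f_i=\partial_tk_i+f_i^0$ with arbitrary $k_i\in Z$ for $i=1,3$, and put
$$R=[k_1]+[k_3]+\|f_1^0\|_{L^1(0,T;H)}+\|f_3^0\|_{L^1(0,T;H)}+\|f_2\|_{L^2(Q)},$$
adding $b_2\|f_2(T)\|$ if $\beta=0<\alpha$. It suffices to prove (2.8) with $R$ in place of $|f|_\omega$.

*Step 2: the case $\alpha>0$.* The triple $(\eta-k_1/\alpha,\ \xi,\ \theta-k_3)$ solves (2.3)–(2.5) with the right-hand sides
$$f_1^0+\tfrac1\alpha\Delta k_1+\pi\big(k_3-\tfrac1\alpha k_1\big),\qquad f_2+\tfrac1\alpha k_1+\chi k_3,\qquad f_3^0+\Delta k_3-\pi\big(k_3-\tfrac1\alpha k_1\big).$$
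For this triple, the right-hand side of (4.10) is at most $CR$. Since $N(m\eta)\le\|m\eta\|_{L^1(0,T;H)}$, this proves (2.8), except for the bound on $\xi(T)$ when $\beta=0$. In that case, (2.4) and hence (4.9) hold at $t=T$ by weak continuity. The missing bound then follows from $b_2(\|e(T)\|+\|\theta(T)\|)\le CR$.

*Step 3: the case $\alpha=0$.* Define $w(t)\in W$ by
$$w+\beta(-\Delta w+\pi w)=k_1.$$
If $\beta=0$, then $w=k_1$. If $\beta>0$, then $\|w(t)\|_W\le C\|k_1(t)\|$, and difference quotients show that $w\in H^1(0,T;W)$. In both cases,
$$[w]+\sqrt\beta\,\|w(0)\|_V\le C[k_1],\qquad\partial_tw+\beta(-\Delta+\pi)\partial_tw=\partial_tk_1-\beta w\,\partial_t\pi.$$
Put $k=k_3+\beta\pi w$. The triple
$$(\tilde\eta,\tilde\xi,\tilde\theta)=(\eta-\beta\partial_tw,\ \xi-w,\ \theta-k)$$
solves (2.3)–(2.5) with the right-hand sides
$$\begin{aligned}\tilde f_1&=f_1^0+\beta w\,\partial_t\pi+\pi k+c_1w,\\\tilde f_2&=f_2+\Delta w-aw+\chi k,\\\tilde f_3&=f_3^0-\beta w\,\partial_t\pi+\Delta k-\pi k-\chi\Delta w+c_3w.\end{aligned}$$
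Since $\|vw\|_{L^1(0,T;H)}\le C\|v\|_{L^2(Q)}\|w\|_{L^2(0,T;W)}$, the right-hand side of (4.10) is again at most $CR$. This gives the first estimate in (2.8). The second follows from
$$m\eta=\partial_t(\beta mw)+m\tilde\eta-\beta w\,\partial_tm\qquad\text{and}\qquad[\beta mw]\le C\|m\|_X[w].\qquad∎$$

*Proof of Lemma 2.3.* Uniqueness follows from Lemma 2.4 and (2.4). For existence, put $\omega_n=\omega+(1/n,1/n)$. These parameters lie in the compact subset $\{\omega+(s,s):\omega\in\mathcal K,\ 0\le s\le1\}$ of $\mathcal P$.

Let $z_n$ be the Galerkin solution of (2.3)–(2.6) for $\omega_n$ in the range of $\Pi_n$. It exists because it solves a linear system of ordinary differential equations with integrable coefficients. It satisfies (4.1) with $\Pi_n\pi\Pi_n$ in place of $\pi$ and with $G=\Pi_n(a\xi_n-f_2)$. Condition (4.2) holds with
$$\gamma=C\big(1+\|c_1\|+\|c_3\|+\|\partial_ta\|\big),\qquad\gamma_0=\|f_1\|+\|f_3\|+\|f_2\|_W+\|\partial_tf_2\|.$$
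All initial values vanish, and $d_0=0$ because $f_2(0)=0$. Lemma 4.1 gives $\|z_n\|_{\omega_n}\le C\|f\|_{\mathcal F}$. A weak-star limit of a subsequence solves (2.3)–(2.6) and satisfies the asserted bound. ∎

**Lemma 4.2.** *In the setting of Theorem 2.9, let $\omega_j\to\omega^*$ in $\mathcal P_{\varepsilon_0}$, $u_j\to u^*$ in $\mathcal U_{\varepsilon_0}$, and $v_j\rightharpoonup v$ in $\mathcal H$. Then $\mathcal Q_{\omega_j,u_j}(v_j)\to\mathcal Q_{\omega^*,u^*}(v)$.*

*Proof.* By Lemma 2.5(b), the states converge weakly to $\mathcal S_{\omega^*}(u^*)$, and $\varphi_j\to\varphi^*$ uniformly. By Lemma 2.3, $\mathcal S_{\omega_j}'(u_j)v_j$ is bounded in the norms $\|\cdot\|_{\omega_j}$. The right-hand sides (2.12) are therefore bounded in $\mathcal F$, so $\mathcal S_{\omega_j}''(u_j)[v_j,v_j]$ is bounded in the same norms.

Along a subsequence, both derivatives converge weakly-star, and their second components $\xi_j$ and $\psi_j$ converge uniformly. In every product occurring in the linear systems of Theorem 2.6, at most one factor converges only weakly in $L^2(Q)$, while the others converge in $L^\infty(Q)$. We can thus pass to the limit. By uniqueness, the limits are $\mathcal S_{\omega^*}'(u^*)v$ and $\mathcal S_{\omega^*}''(u^*)[v,v]$, and the whole sequences converge. Since $\mathcal Q_{\omega_j,u_j}(v_j)$ involves only $\varphi_j$, $\xi_j$ and $\psi_j$, the assertion follows. ∎
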